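# Selfish Transmitters and Two-Action Anonymous Games: Exact Nash Equilibria in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ selfish transmitters, each of which values a transmission by its own function of the number of competing packets. This is the general anonymous game with two actions, for which computing an equilibrium to exponential accuracy is PPAD-complete. Suppose that every utility, initially in $[-1,1]$, receives independent Gaussian noise of standard deviation $\sigma\le1$. We prove that, with probability at least $1-\delta$, the game has an exact Nash equilibrium whose condition number is quasi-polynomial in $n/(\sigma\delta)$. With the same probability, a deterministic algorithm locates an exact equilibrium in quasi-polynomial time. Further digits of this equilibrium and of its packet arrival distribution then take polynomial time.

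## I. Introduction

Consider $n$ transmitters that decide independently whether to send a packet over a common channel. Inaltekin, Chiang, Poor and Wicker [1] asked what traffic such a network generates when the transmitters are selfish and have different utilities. They answered this for the collision channel, whose equilibria have a closed form.

With multipacket reception, unequal receivers, or nodes that profit from jamming, there is no closed form. A more basic question then comes first: can an exact equilibrium of a large network be determined efficiently? In the worst case this is PPAD-hard. We show that a small random perturbation of all the utilities reduces the time needed to quasi-polynomial, with high probability and for every initial game with utilities in $[-1,1]$.

### A. Game Definition

**Definition 1.** *Let $n\ge2$, and let $f\in\mathbb R^{n\times n}$ have rows $f_i=(f_i(0),\dots,f_i(n-1))$. In the game $G(n,f)$, transmitter $i$ receives $0$ if it backs off. It receives $f_i(k)$ if it transmits together with exactly $k$ others.*

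The game of [1] has $f_i(0)=1$ and $f_i(k)=-c_i$ for $k\ge1$. Every anonymous game with two actions reduces to Definition 1 by subtracting the payoff of one action from that of the other.

The *perturbed game* has $f=f^\circ+\sigma g$. Here $f^\circ\in[-1,1]^{n\times n}$ is arbitrary, $0<\sigma\le1$, and $g$ has independent standard Gaussian entries.

### B. A Note on Notation

Given a failure probability $\delta\in(0,1]$, put $N=\lceil N_0n/(\sigma\delta)\rceil$ and $L=\log N$, where $N_0$ is a large absolute constant.

We write $a\lesssim b$ if $a\le N^{O(1)}b$. We write $a\ll b$ if $a\le N^{-C}b$ for a sufficiently large constant $C$. A positive number $x$ is *mild* if $|\log x|\le L^{O(1)}$, that is, if both $x$ and $1/x$ are at most quasi-polynomial.

The Euclidean norm is $|\cdot|$, and $s_{\min}$ is the smallest singular value. We have $\mathbb P(|g|>N/2)\le e^{-N}$, which is negligible against every mild number below. All choices in the proofs can be made semialgebraically, and hence measurably.

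Distributions are identified with their generating polynomials, and polynomials with their coefficient vectors. For a profile $p\in[0,1]^n$ of transmission probabilities, let
$$\ell_x=1-x+xz,\qquad P=\prod_j\ell_{p_j},\qquad P_X=\prod_{j\notin X}\ell_{p_j},\qquad P_i=P_{\{i\}}.$$
Thus $P$ is the law of the total number $S_n$ of packet arrivals.

### C. Nash Equilibria of $G(n,f)$

The gain of $i$ from transmitting is $F_i(p)=\langle f_i,P_i\rangle$. A profile is a *$\rho$-equilibrium* if $F_i\ge-\rho$ whenever $p_i>0$, and $F_i\le\rho$ whenever $p_i<1$. The Nash equilibria are the $0$-equilibria.

Let $A=\{i:0<p_i<1\}$ be the set of *mixers*, and let $J=(\partial F_i/\partial p_j)_{i,j\in A}$.

**Definition 2.** *A profile is $\eta$-regular if the following hold:*

- *$p_i\in[\eta,1-\eta]$ for $i\in A$;*
- *$F_i\ge\eta$ when $p_i=1$, and $F_i\le-\eta$ when $p_i=0$;*
- *$s_{\min}(J)\ge\eta$, if $A\neq\emptyset$.*

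*An $\eta$-certificate is an $\eta$-regular profile with $|F_A|\ll\eta^2$.*

We regard $1/\eta$ as a condition number. For $|f|\le2N$, the derivatives of $F$ of any fixed order are $\lesssim1$. So if $p$ is an $\eta$-certificate, the map
$$x\mapsto x-J(p)^{-1}F_A(x)\tag{1}$$
is a $\frac12$-contraction of the ball of radius $2|F_A(p)|/\eta$ about $p_A$. Its fixed point gives an $(\eta/2)$-regular Nash equilibrium. A certificate therefore fixes the support of an exact equilibrium, and each iteration of (1) yields one more bit of it.

### D. Review: Unperturbed Case

An $\epsilon$-approximate equilibrium can be found in time polynomial in $n$ and quasi-polynomial in $1/\epsilon$ [2], [3]. Chen, Durfee and Orfanou [4] proved PPAD-completeness for exponentially small $\epsilon$ with seven actions. Liu [5] proved it with two actions, at $\epsilon=2^{-n^c}$ for every fixed rational $c>0$. With more actions, [5] and [6] also give conditional lower bounds at inverse-polynomial accuracy.

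The approximation algorithms use the fact that arrival laws have short approximate descriptions, as in the Poisson–Bernoulli approximation of [1]. We need the following version.

**Theorem 1** (Daskalakis and Papadimitriou [7]). *For $0<\epsilon\le1/2$, there is a set $\mathcal N(\epsilon)$ of laws of sums of $n$ independent Bernoulli variables such that every law of this kind is within $\ell^1$ distance $\epsilon$ of a member. Its size, and the time to construct it, are at most $n^{O(1)}\exp(O(\log^3(1/\epsilon)))$.*

### E. Related Work

The perturbation model is that of Spielman and Teng [8]. Bimatrix games remain hard under such perturbations [9], [10]. Positive results are known for pure equilibria of network coordination games [11], where a potential function is available. The smoothed fixed-point method of [12] is general, but its running time bound is exponential in the dimension. We know of no earlier subexponential smoothed bound for exact equilibria of two-action anonymous games.

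Harsanyi [13] showed that generic normal-form games have only regular equilibria, without a quantitative bound. The strategy of showing that few digits of a perturbed instance determine its solution comes from Beier and Vöcking [14]. Our Lemma 1 is a Newton interpolation formula, in the spirit of Roos's expansion [15]. Lemma 4 borrows ideas from the analysis of dense random subset sums [16] and from Kaufman's $L^2$ method for projections [17]. The final algorithm adds information about the Jacobian to the dynamic program of [2].

## II. Exact Equilibria in the Perturbed Case

The collision channel already shows the main obstacle.

**Example.** In the game of [1], put $b_i=\log(1+1/c_i)$ and $b=\max_ib_i$. By [1, Theorem 1], a set $A$ with $|A|\ge2$ is the set of mixers of an equilibrium if $\sum_{j\in A}(b-b_j)<b$, and is not if this sum exceeds $b$. With equal costs there are $2^n-1$ equilibria. With unequal costs, the equilibrium on $A$ loses regularity as the sum approaches $b$. Making every equilibrium regular thus requires keeping exponentially many subset sums away from a threshold, and a union bound gives only an exponentially small margin.

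We therefore look for one well-conditioned equilibrium, using a dichotomy. If there are few essentially different approximate equilibria, a union bound works. If there are many, they respond to the noise in different directions, and this forces a regular exact equilibrium to exist.

We begin with the structure of $J$. Let $M_x:\mathbb R^n\to\mathbb R^{n+1}$ be multiplication by $\ell_x$. For $x\le1/2$, its first $n$ rows have an inverse with entries bounded by $2$. For $x\ge1/2$, the same holds for its last $n$ rows. Hence $s_{\min}(M_x)\ge1/(2n)$. With $M_x^+$ the pseudoinverse, set
$$R_x=M_x^++e_0(\mathbf 1^{\mathsf T}-\mathbf 1^{\mathsf T}M_x^+).$$
This is a left inverse of $M_x$ that preserves the sum of the coefficients. It is rational in $x$, and it and its first two derivatives are $\lesssim1$ on $[0,1]$.

Put $h_i(x,Y)=\langle f_i,R_xY\rangle$, and let $h_i'$ be its derivative in $x$. Since $F_i(p)=h_i(p_i,P)$,
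$$J_{ij}=D_i\,1_{\{i=j\}}+U_iV_j,\qquad D_i=h_i'(p_i,P),\quad U_i=f_i^{\mathsf T}R_{p_i},\quad V_j=(z-1)P_j.\tag{2}$$

Partition $[0,1]$ into four intervals of length $1/4$, called *bands*.

**Lemma 1.** *Let $j_1,\dots,j_r$ be distinct transmitters whose probabilities lie in one band. For every $j$ in that band,*
$$V_j=\sum_{m=1}^r\Big[\prod_{a<m}(p_{j_a}-p_j)\Big](z-1)^mP_{\{j_1,\dots,j_m\}}\tag{3}$$
*up to an error of $\ell^1$ norm at most $2^{1-r}$. The error vanishes if $j$ is one of the $j_a$. Consequently, for every $r$, all the $V_j$ lie within $2^{1-r}$ of a subspace of dimension at most $4r$.*

*Proof.* Iterate the identity
$$P_{X\cup\{j\}}=P_{X\cup\{a\}}+(p_a-p_j)(z-1)P_{X\cup\{a,j\}}.$$
If $j$ is one of the $j_a$, the expansion terminates. Otherwise the remainder has norm at most $4^{-r}2^{r+1}$. For the last claim, use $r$ transmitters from each band, or all of them if there are fewer. ∎

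**Lemma 2.** *There are $\alpha=N^{-O(1)}$ and $d_0=O(L^3)$ such that, with probability $1-O(1/N)$, we have $|f|\le N$ and every $\alpha^2$-equilibrium satisfies:*

*(a) at most $d_0$ mixers have $|D_i|<\alpha$;*

*(b) for every interval of length $\alpha$, at most $d_0$ transmitters have $p_i$ in that interval and $|F_i|\le\alpha$.*

*Proof.* Take $1/\alpha$ to be an integer. Let $Y\in\mathcal N(\alpha^2)$, and let $x\in[0,1]$ be a multiple of $\alpha$. The coefficients of $R_xY$ sum to one, so $h_i(x,Y)$ is Gaussian with standard deviation at least $\sigma/\sqrt n$.

Suppose $|f|\le N$ and $\|P-Y\|_1\le\alpha^2$. By Taylor's formula, a mixer counted in (a) has $|h_i(x,Y)|\lesssim\alpha^2$ at the multiple $x$ nearest to $p_i$. The probability that this inequality holds at some multiple is $\lesssim\alpha$. A transmitter counted in (b) has $|h_i(x,Y)|\lesssim\alpha$ at a fixed multiple $x$ in the interval, which also has probability $\lesssim\alpha$.

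The implied constants do not depend on $\alpha$, so we can make both probabilities at most $1/(en)$. The rows of $f$ are independent. Each of these events therefore occurs for $d_0$ or more transmitters with probability at most $e^{-d_0}$. A union bound over $Y$ and $x$ finishes the proof. ∎

Call $f$ *tame* if it has these properties. From now on, implied constants may depend on the exponent in $\alpha$.

Let $f$ be tame and let $p$ be an $\alpha^2$-equilibrium. Let $\tilde D$ be the diagonal matrix on $A$ with entry $D_i$ if $|D_i|\ge\alpha$, and entry $1$ otherwise. By (2) and Lemma 1,
$$J-\tilde D\ \text{ is within }\alpha/N^3\text{ of a matrix of rank at most }d_1=d_0+O(L).\tag{4}$$
So all but $d_1$ singular values of $J$ are at least $\alpha/2$.

We can delete at most $d_1$ columns of $J$ and leave a matrix with $s_{\min}\ge\alpha/(2n)$. Indeed, form the matrix whose rows are the top $|A|-d_1$ right singular vectors, and keep the columns of a square submatrix of maximum volume. By Cramer's rule, that submatrix has an inverse of norm at most $n$.

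Put $d=d_1+2d_0$. By (b), there is then a set $T\subseteq A$ of size $\min(d,|A|)$ such that:

- the mixers outside $T$ have $p_i\in[\alpha,1-\alpha]$;
- the matrix $B=J_{A,A\setminus T}$ has $s_{\min}(B)\ge\alpha/(2n)$, or has no columns.

We call such a set $T$ a *frame*. Let $\Lambda\subseteq\mathbb R^A$ be the orthogonal complement of the columns of $B$. It has dimension $|T|$.

Next, fix $\gamma=N^{-O(1)}$ with $\gamma\ll\alpha^2$. A *template* declares some of the bands *fixed* and the others *free*. For each fixed band it lists a set of transmitters $j$ with reference values $x_j$. A profile *conforms* to the template if its mixers in each fixed band are exactly the listed ones, and they satisfy $|p_j-x_j|\le\gamma$.

The next lemma says that a vector of $\Lambda$ cannot be small on many mixers of every free band.

**Lemma 3.** *Let $f=f'+\tau g$, where $f'$ is deterministic and $\tau\le1$ is mild. Let $\mathcal T$ be a deterministic family of quasi-polynomially many templates, each with a free band. There are $d\le n_0\le L^{O(1)}$ and a mild $\beta\le\alpha^2$, depending only on $N$, $\tau$ and the bound on $|\mathcal T|$, such that the following holds with probability at least $1-1/N$.*

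*Suppose $f$ is tame, and $p$ is a $\beta$-equilibrium, with any frame, that conforms to a template in $\mathcal T$. For each free band $b$, let $X_b$ be any set of at least $n_0$ mixers in that band. Then every unit vector $\lambda\in\Lambda$ has $|\lambda_j|>\beta$ for some $j\in\bigcup_bX_b$.*

*Proof.* Fix a mild $\epsilon\ll\tau$. An integer $K\le L^{O(1)}$ will be chosen at the end. With $C_1$ a large constant, set
$$r=\lceil(C_1KL)^2+\log_2(1/\epsilon)\rceil,\qquad n_0=d+d_0r,\qquad\beta=\epsilon(\alpha/N)^r.$$
Suppose the conclusion fails for $\lambda$, and put $w=\sum_j\lambda_jU_j$. Then $|w|\lesssim1$, and (2) gives
$$\lambda_jD_j+wV_j=0\qquad(j\in A\setminus T).\tag{5}$$
Choose $i$ with $|\lambda_i|\ge n^{-1/2}$, so that $i\notin\bigcup_bX_b$. We will derive $K$ unlikely linear conditions on the row $f_i$.

*Step 1: most mixers in the free bands can be ignored.* By Lemma 2(b), each $X_b\setminus T$ contains $r$ mixers whose probabilities are pairwise at least $\alpha$ apart. By (5), they satisfy $|wV_j|\lesssim\beta$.

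Use them as $j_1,\dots,j_r$ in (3), and apply $w$. The sum becomes a polynomial in $p_j$ of degree less than $r$, which is $\lesssim\beta$ in absolute value at these $r$ points. Lagrange interpolation gives
$$|wV_j|\lesssim\alpha^{-r}\beta+2^{-r}\lesssim\epsilon$$
for every mixer in a free band.

Let $\mathcal S=T\cup\{i\}\cup\{j\in A:|D_j|<\alpha\}$, a set of size $O(d)$. By (5), $|\lambda_j|\lesssim\epsilon$ for every mixer $j\notin\mathcal S$ in a free band.

*Step 2: the linear conditions.* Let $X$ be the set of $r$ mixers chosen in one free band. For $0\le m<r$,
$$(z-1)^{m+1}P_X=\sum_{a\in X}\frac{(-p_a)^{r-1-m}}{\prod_{a'\in X\setminus\{a\}}(p_{a'}-p_a)}\,V_a.$$
This is Lagrange's formula in the variable $-1/(z-1)$. Hence $|w((z-1)^{m+1}P_X)|\lesssim\alpha^{-r}\beta$.

Let $Y=P_{X\cup\{i\}}$, and let $s$ be its standard deviation. Put $\Delta=\lceil C_0(s+1)L\rceil$, where $C_0$ is a large constant chosen before $C_1$. For $1\le k\le K$, let $\Theta_k$ be the Taylor polynomial of degree $r-1$ of $z^{k\Delta}$ at $z=1$. Its Taylor coefficients are at most $N^r$.

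The polynomial $W_k=(z-1)\Theta_kY$ has degree at most $n-1$, and the preceding bound gives $|w(\ell_{p_i}W_k)|\lesssim\epsilon$. In other words,
$$\Big|\lambda_i\langle f_i,W_k\rangle+\sum_{j\in A\setminus\{i\}}\lambda_jh_j(p_j,\ell_{p_i}W_k)\Big|\lesssim\epsilon.\tag{6}$$

The $W_k$ are nearly translates of one vector. On the unit circle,
$$|z^{k\Delta}-\Theta_k(z)|\le\binom{k\Delta}{r}|z-1|^r,\qquad|Y(z)|\le e^{-s^2|z-1|^2/2}.$$
If $s\ge1$, the product of these bounds is at most $(\sqrt e\,k\Delta/(s\sqrt r))^r\le2^{-r}$. If $s<1$, then $k\Delta<r$ and $\Theta_k=z^{k\Delta}$. In both cases, Parseval's identity gives
$$|W_k-(z-1)z^{k\Delta}Y|\le2\epsilon.\tag{7}$$

Some coefficient of $Y$ is at least $1/n$, so $|(z-1)Y|\ge2n^{-3/2}$. By Bernstein's inequality, $(z-1)Y$ has norm at most $N^{-10}$ outside a window of $\Delta$ consecutive coefficients. Hence the matrix with columns $W_1,\dots,W_K$ has $s_{\min}\ge n^{-3/2}$, even if its columns are changed by $O(\epsilon)$.

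*Step 3: a short description of (6).* Record the following data:

- the template, $i$, $\Delta$ and $\mathcal S$;
- the numbers $p_j$ and $\lambda_j$ for $j\in\mathcal S$, rounded to accuracy $\epsilon$;
- members $\hat P,\hat Y$ of $\mathcal N(\epsilon)$ within $\epsilon$ of $P,Y$.

By (7), truncating $(z-1)z^{k\Delta}\hat Y$ to degree $n-1$ gives a vector $\hat W_k$ within $O(\epsilon)$ of $W_k$.

Let $E$ be the set of transmitters that are listed in the template and are not in $\mathcal S$. For $j\in E$, we have $|h_j'(x,\hat P)|\ge\alpha/2$ on the interval $\{x\in[0,1]:|x-x_j|\le\gamma\}$. Also $|h_j(p_j,\hat P)|\lesssim\epsilon$. The minimizer $\hat p_j$ of $|h_j(\cdot,\hat P)|$ on this interval therefore satisfies $|\hat p_j-p_j|\lesssim\epsilon$. It determines $D_j$ and $V_j$ up to errors $\lesssim\epsilon$, the latter through $\hat V_j=(z-1)R_{\hat p_j}\hat P$.

By Lemma 1, the matrix $\hat V=(\hat V_j)_{j\in E}$ is at distance $\lesssim\epsilon$ from a matrix of rank at most $r'=4\lceil\log_2(1/\epsilon)\rceil$. So the vector $(wV_j)_{j\in E}$, which has norm $\lesssim1$, is at distance $\lesssim\epsilon$ from the span of the top $r'$ right singular vectors of $\hat V$. Complete the description by recording its coordinates in this span to accuracy $\epsilon$. Then (5) determines $\lambda_j$ for $j\in E$ up to an error $\lesssim\epsilon$.

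The number of descriptions has a quasi-polynomial bound $Q$ that does not depend on $K$. The reconstruction never uses $f_i$. Thus (6) and Step 1 imply
$$|\langle f_i,\hat W_k\rangle-y_k|\lesssim\epsilon\qquad(1\le k\le K),$$
where the $y_k$ are functions of the description and of the rows $f_j$ with $j\ne i$.

Fix a description whose matrix $(\hat W_k)$ has $s_{\min}\ge n^{-3/2}$, and condition on those rows. The vector $(\langle f_i,\hat W_k\rangle)_k$ is Gaussian with covariance at least $\tau^2n^{-3}I$. The $K$ inequalities therefore hold with probability at most $(N^{O(1)}\epsilon/\tau)^K\le2^{-K}$. Take $K=\lceil\log_2(NQ)\rceil$ and apply a union bound. ∎

For a profile with a frame of size $d$, define the $d$-dimensional space of tables
$$\mathcal L(p)=\{(\lambda_jP_j)_j:\lambda\in\Lambda\}\subseteq\mathbb R^{n\times n},$$
whose rows outside $A$ are zero. To first order, a change of $f$ orthogonal to $\mathcal L(p)$ can be absorbed by moving the mixers outside the frame.

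Call $f$ *$(\kappa,\rho,M)$-rich* if it is tame and has $\rho$-equilibria $p^1,\dots,p^M$, with frames of size $d$, such that
$$\operatorname{dist}(v,\mathcal L(p^{k}))\ge\kappa|v|\qquad\text{for all }k<m\text{ and }v\in\mathcal L(p^m).\tag{8}$$

**Lemma 4.** *For every mild $\kappa\le1$ there are mild $\rho,M,\eta$ with the following property. The probability that the perturbed game is $(\kappa,\rho,M)$-rich and has no $\eta$-regular Nash equilibrium is at most $1/N$.*

*Proof.* We choose mild parameters in the order $\theta$, $t_0$, $\eta$, $\zeta$, $1/M$, each sufficiently small in terms of $\kappa$, $N$ and its predecessors. Put $\rho=\theta t_0^2$.

Let $\mathcal B$ be the set of tables with no $\eta$-regular equilibrium. We will show that from a rich table there are many directions along which $\mathcal B$ is very sparse. This can be true of only a small part of $\mathcal B$.

Fix a rich $f$. For each $p^m$, at most $2d_0$ non-mixers have $|F_i|\le\alpha$. Define a table $a$ as follows. For such an $i$, its row is constantly $N^C$ if $p^m_i=1$, and constantly $-N^C$ if $p^m_i=0$, where $C$ is a large constant. All other rows are zero.

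There are at most $Q_0=(2n+1)^{2d_0}$ such tables. Keep $M'\ge M/Q_0$ of the profiles that share the same $a$.

*Step 1: flat slabs.* Let $O_m$ have orthonormal rows spanning $\mathcal L(p^m)$. Define
$$\psi_m(v)=(2\zeta)^{-d}\,1_{\{\|O_mv\|_\infty\le\zeta\}},\qquad H=\frac1{M'}\sum_m\psi_m.$$
Expectations below are over a standard Gaussian table $v$.

For $m\neq k$, (8) shows that $(O_m,O_k)$, restricted to $\mathcal L(p^m)+\mathcal L(p^k)$, has $s_{\min}\ge\kappa/3$. Hence $\mathbb E\,\psi_m\psi_k\le(3/\kappa)^{2d}$. Also $\mathbb E\,\psi_m^2\le(2\zeta)^{-d}$. For large $M$ this gives
$$3^{-d}\le\mathbb EH\le1,\qquad\mathbb EH^2\le Q_1:=2(3/\kappa)^{2d}.\tag{9}$$

*Step 2: bending a slab.* Fix $t\in[\theta t_0,t_0]$ and $p=p^m$. For $|v|\le2N$, let $y(v)=(\langle v_j,P_j\rangle)_{j\in A}$. Obtain a profile $q(v)$ from $p$ by moving the coordinates in $T$ to the nearest points of $[\rho,1-\rho]$, and setting
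$$q_{A\setminus T}=p_{A\setminus T}-tB^+y(v).$$
All the mixers then lie in $[\rho,1-\rho]$.

Let $\Pi=I-BB^+$ be the orthogonal projection onto $\Lambda$. Taylor expansion gives
$$F_A(q(v);f+tv)=t\,\Pi y(v)+t\,e(v),$$
where $e$ and its derivative are $\lesssim t+\rho/t\lesssim t_0$.

Let $\chi$ be a smooth cutoff with bounded derivative, equal to $1$ for $|v|\le N$ and to $0$ for $|v|\ge2N$. Define $\Phi_m(v)$ by subtracting $\chi(v)e_j(v)$ from every entry of row $j$ of $v$, for each $j\in A$. Then $\Phi_m-\mathrm{id}$ and its derivative are $\lesssim t_0$, so $\Phi_m$ is a diffeomorphism.

Suppose $|v|\le N$ and $\psi_m(v)>0$, and consider $q(v)$ in the game $f+t(\Phi_m(v)+a)$. The gains of its mixers satisfy
$$|F_A|=t|\Pi y(v)|\le t|O_mv|\le\sqrt d\,\zeta.$$
The gain of each non-mixer has changed by $\lesssim t$, apart from the contribution of $ta$. By the choice of $a$, it has the correct sign and absolute value at least $t$. So $q(v)$ is a certificate provided its Jacobian is well conditioned.

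*Step 3: the Jacobian.* Define a table $u$ by
$$u_j(k)=\tilde D_j\Big(k-\sum_{l\ne j}p_l\Big)\quad(j\in A),$$
with zero rows elsewhere. Then $\alpha/2\le|u|\lesssim1$ and $y(u)=0$.

Write $v=v'+(\xi/t)u$ with $v'\perp u$. Both $\psi_m(v)$ and $q(v)$ depend only on $v'$. The scalar $\xi$ is an independent Gaussian with standard deviation $t/|u|$. If $|v|\le N$, then $|v'|\le N$ and $|\xi|\le1/N$.

Adding a constant to a row does not change the Jacobian. So the Jacobian in question is
$$J'+\xi\tilde DZ,\qquad J'=J(q(v');f+tv'),\quad Z=\mathbf 1\mathbf 1^{\mathsf T}-I.$$
Here $Z^{-1}=-I+\mathbf 1\mathbf 1^{\mathsf T}/(|A|-1)$ has norm at most $1$, and $\|J'-J(p;f)\|\lesssim t$. Therefore
$$J'+\xi\tilde DZ=\tilde D\,(\Gamma-(1-\xi)I)\,Z,\qquad\Gamma=I+\tilde D^{-1}J'Z^{-1}.$$
The matrix $\Gamma$ depends only on $v'$ and has norm $\lesssim1$. By (4), all but $d$ of its singular values are at most $2/N^3$.

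By Weyl's inequality, the product of the $k$ largest eigenvalue moduli is at most the product of the $k$ largest singular values. Hence only $O(d)$ eigenvalues of $\Gamma$ have modulus at least $1/N$.

Take a mild $\omega\ll\theta^2t_0$. Given $v'$, the probability that $1-\xi$ is within $\omega$ of an eigenvalue of $\Gamma$ is at most $\theta$. Outside this event, and when $|\xi|\le1/N$,
$$|\det(\Gamma-(1-\xi)I)|\ge\omega^{O(d)}(1-2/N)^n.$$
All but $d$ singular values of this matrix are at most $1+2/N$, and the others are $\lesssim1$. Its smallest singular value is thus at least $(\omega/N)^{O(d)}$, and the same bound holds for the Jacobian.

Choose $2\eta$ below this bound and below $\rho$, and choose $\zeta\ll\eta^2$. Then $q(v)$ is a $2\eta$-certificate. Allowing for the event $|v|>N$, we obtain
$$\mathbb E\big[\psi_m(v)\,1_{\mathcal B}(f+t(\Phi_m(v)+a))\big]\le2\theta.$$

Put $\psi_m'=\psi_m\circ\Phi_m^{-1}$, and let $H'$ be the average of the $\psi'_m$. The map $\Phi_m$ is the identity for $|v|\ge2N$, and it distorts Gaussian measure by a factor of at most $2$. Changing variables gives
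$$\mathbb E\big[H'(v)\,1_{\mathcal B}(f+t(v+a))\big]\le4\theta.\tag{10}$$

*Step 4: bending hardly changes the average.* We claim that $\mathbb E|H-H'|\le2\theta$.

Fix $m\ne k$, and condition on the component of $v$ orthogonal to $\mathcal L(p^m)+\mathcal L(p^k)$. As a function of the remaining $2d$ coordinates, $(O_m\Phi_m^{-1}v,\,O_k\Phi_k^{-1}v)$ differs from the linear map $O=(O_m,O_k)$ by a map whose values and derivative are $\lesssim t_0$. The same is true if either $\Phi$ is replaced by the identity.

Since $s_{\min}(O)\ge\kappa/3$, each of these four maps is a bijection. Its Jacobian determinant equals $\det O$ up to a relative error $\lesssim t_0/\kappa$. The preimage of the cube $[-\zeta,\zeta]^{2d}$ is at distance $\lesssim t_0/\kappa$ from the origin.

Consequently, each of $\mathbb E\psi_m\psi_k$, $\mathbb E\psi'_m\psi_k$, $\mathbb E\psi_m\psi'_k$ and $\mathbb E\psi'_m\psi'_k$ equals $(2\pi)^{-d}|\det O|^{-1}$, up to a relative error $\lesssim t_0/\kappa$. The main terms cancel in $\mathbb E(\psi_m-\psi'_m)(\psi_k-\psi'_k)$. Adding the diagonal terms gives
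$$\mathbb E(H-H')^2\le N^{O(1)}Q_1t_0/\kappa+3(2\zeta)^{-d}/M'\le4\theta^2,$$
by the choice of $t_0$ and $M$. This proves the claim.

*Step 5: counting along lines.* Let $\varpi(f,v)$ be the fraction of $t\in[0,t_0]$ for which $f+tv\in\mathcal B$. The function $H$ does not depend on $t$. We may therefore combine (10) with Step 4 and average over $t$, to get
$$\mathbb E[H(v)\,\varpi(f,v+a)]\le7\theta.$$
For small $\theta$, the event $\{\varpi(f,v+a)\le\sqrt\theta\}$ thus carries at least half of $\mathbb EH$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb P_v\big(\varpi(f,v+a)\le\sqrt\theta\big)\ge c:=\frac{9^{-d}}{4Q_1}.\tag{11}$$
This holds for every rich $f$, with one of $Q_0$ fixed tables $a$.

Now let $f$ be random, and fix a direction $\bar v\ne0$ with $t_0|\bar v|\le\sigma$. Consider the set of $f\in\mathcal B$ with $\varpi(f,\bar v)\le\sqrt\theta$. On a line $f_0+x\bar v$, this set meets every $x$-interval of length $t_0$ in measure at most $\sqrt\theta\,t_0$. To see this, apply the definition of $\varpi$ at points of the intersection approaching its infimum.

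Conditioned on the line, $x$ is Gaussian with standard deviation at least $t_0$. Summing over intervals shows that the set has probability at most $2\sqrt\theta$.

Apply this with $\bar v=v+a$ for $|v|\le N$, integrate over $v$, and sum over $a$. By (11) and Fubini's theorem,
$$c\,\mathbb P(f\in\mathcal B\text{ and }f\text{ is rich})\le Q_0(2\sqrt\theta+e^{-N}).$$
Neither $c$ nor $Q_0$ depends on $\theta$, so a small mild $\theta$ proves the lemma. ∎

The other side of the dichotomy is a quantitative Sard estimate.

**Lemma 5.** *Let $f=f'+\tau g$, where $f'$ is deterministic and $\tau\le1$ is mild. Let $\mathcal T$ be a deterministic family of quasi-polynomially many templates with no free band. There is a mild $\eta$, depending only on $N$, $\tau$ and the bound on $|\mathcal T|$, such that the following holds with probability at least $1-1/N$. If $f$ is tame, every Nash equilibrium conforming to a template in $\mathcal T$ is $\eta$-regular.*

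*Proof.* Fix a template, which determines $A$, and fix the number of transmitters with $p_i=1$. Let $c_j$ be the mean of row $j$ of $\tau g$, and condition on the centered rows. The $c_j$ remain independent Gaussians of variance $\tau^2/n$.

The mixers' gains have the form $\bar F(p_A)+c_A$, and $J$ does not depend on $c$. The gain of a non-mixer $j$ is $c_j$ plus one of two functions of $p_A$, according to its action.

Suppose some value of $c$ makes $f$ tame and admits an equilibrium $p^\circ$ of this kind; otherwise there is nothing to prove. Fix $p^\circ$ and a frame $T$. Every equilibrium of this kind has $p_A$ in the convex set
$$\Omega=\{x\in(0,1)^A:\|x-p_A^\circ\|_\infty\le2\gamma\}.$$

Assume first that $A\ne\emptyset$. Let $O$ have orthonormal rows spanning the column space of $B$, and put $\Psi(x)=(O\bar F(x),x_T)$. Its derivative at $p^\circ_A$ has an inverse of norm $\lesssim1/\alpha$, and the derivative varies by $\lesssim\gamma$ on $\Omega$. By the choice of $\gamma$, the map $\Psi$ is injective on $\Omega$ and $\|(D\Psi)^{-1}\|\lesssim1$.

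In orthonormal coordinates adapted to $O$ and $\Lambda$,
$$J\,(D\Psi)^{-1}=\begin{pmatrix}I&0\\ *&S\end{pmatrix},$$
where $S$ has order $|T|\le d$ and all blocks have norm $\lesssim1$. Inverting this matrix shows that $s_{\min}(S)\lesssim s_{\min}(J)$. Hence $|\det S|\le N^{O(d)}\min(1,s_{\min}(J))$.

Let $\varphi$ be the density of $c_A$. By the area formula, the expected number of solutions of $\bar F(x)=-c_A$ in a Borel set $\Omega'\subseteq\Omega$ is
$$\int_{\Omega'}|\det J(x)|\,\varphi(\bar F(x))\,dx.$$
Change variables by $\Psi$. Integrate out the Gaussian density in the coordinates $O\bar F$, and bound it by its maximum in the other $|T|$ directions. The result is at most
$$(N/\tau)^{O(d)}\ \sup_{\Omega'}\min(1,s_{\min}(J))\ \operatorname{vol}\{x_T:x\in\Omega'\}.$$

Thus, for a mild $Q$, the expected number of all solutions is at most $Q$. The expected number with $s_{\min}(J)<\eta$, or with a coordinate within $\eta$ of $0$ or $1$, is at most $Q\eta$. Here we use that, for $\eta<\alpha/2$, only coordinates in $T$ can be that close to an endpoint. Both bounds are trivial if $A=\emptyset$.

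The solutions depend only on $c_A$. For each solution, the probability that one of the two possible gains of some non-mixer has absolute value below $\eta$ is $\lesssim\eta/\tau$. Sum over the templates and over the number of sure transmitters, and take $\eta$ small. ∎

We can now prove the main result. Lemmas 3 and 4 fix the bands one at a time, and Lemma 5 applies once all four are fixed.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$, all $f^\circ\in[-1,1]^{n\times n}$ and all $\sigma,\delta\in(0,1]$. Let $f=f^\circ+\sigma g$ and $L=\log\lceil N_0n/(\sigma\delta)\rceil$. With probability at least $1-\delta$:*

*(i) The game $G(n,f)$ has an $\exp(-L^C)$-regular Nash equilibrium.*

*(ii) A deterministic algorithm, given $n$, $N$ and access to the binary digits of $f$, finds a certificate in time $\exp(L^C)$. The certificate determines an exact Nash equilibrium and its support. This equilibrium and its law of $S_n$ can then be computed to $\nu$ bits in time polynomial in $n$, $L$ and $\nu$.*

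*Proof of (i).* We reveal the noise in stages. Mild numbers $\sigma=\tau_0>\dots>\tau_4$, independent of the noise, are chosen below. Let $\mathsf W$ be a standard Brownian motion in $\mathbb R^{n\times n}$, and put
$$f^s=f^\circ+\mathsf W(\sigma^2-\tau_s^2),\qquad f=f^\circ+\mathsf W(\sigma^2).$$
Given $f^0,\dots,f^s$, the table $f$ is distributed as $f^s+\tau_sg$.

We construct families $\mathcal T_s$ of templates with $s$ fixed bands. Each is determined by $f^0,\dots,f^s$, and its size has a deterministic quasi-polynomial bound. Outside events of total probability $O(1/N)$, the table $f$ will be tame and one of the following will hold:

- $f$ has an $\eta_s$-regular Nash equilibrium, for a fixed mild $\eta_s$;
- every Nash equilibrium of $f$ conforms to a template in $\mathcal T_s$.

For $s=0$, take the template with no fixed band. Suppose $\mathcal T_s$ has been constructed, with $s<4$. Apply Lemma 3 conditionally, with $\tau=\tau_s$, to obtain $n_0$ and $\beta$. Apply Lemma 4 with $\kappa=\beta\gamma/(2n^2)$ to obtain $\rho$ and $M$. We may decrease $\rho$ so that $\rho\le\beta$.

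Choose $\tau_{s+1}\ll\min(\rho,\tau_s)$. Then $|f-f^{s+1}|\le\rho/2$, except with probability $e^{-N}$. So every Nash equilibrium of $f$ is a $(\rho/2)$-equilibrium of $f^{s+1}$, and each of the latter is a $\rho$-equilibrium of $f$.

Take the $(\rho/2)$-equilibria of $f^{s+1}$ that conform to templates in $\mathcal T_s$. Group them by their template, their number of mixers in each band, and a member of $\mathcal N(\gamma/(2n))$ approximating $P$. There are quasi-polynomially many groups.

Say that a mixer $j$ of $p$ *differs* in $p'$ if it is not a mixer of $p'$, or if $|p_j-p'_j|>\gamma$. Say that $p$ is *close to $p'$ in band $b$* if fewer than $n_0$ of its mixers in band $b$ differ in $p'$. In each group, greedily choose $p^0,p^1,\dots$ so that no term is close to an earlier one in any free band. Stop at $p^M$, or earlier if no choice remains.

*Case 1: some sequence reaches $p^M$.* We show that $f$ is rich. Each of $p^1,\dots,p^M$ has at least $n_0\ge d$ mixers, and hence a frame of size $d$.

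Let $p=p^m$ and $p'=p^k$ with $k<m$, and let $\lambda$ be a unit vector in the space $\Lambda$ of $p$. By Lemma 3, $|\lambda_j|>\beta$ for some mixer $j$ that differs in $p'$. If $j$ is not a mixer of $p'$, then row $j$ vanishes on $\mathcal L(p')$, while $|\lambda_jP_j|\ge\beta/\sqrt n$.

Otherwise, use the identity
$$P-P'=\ell_{p_j}(P_j-P_j')+(p_j-p_j')(z-1)P_j'.$$
Since $\|P-P'\|_1\le\gamma/n$ and $\|(z-1)P_j'\|_1\ge2/n$, we get $\|P_j-P_j'\|_1\ge\gamma/n$. Both are probability vectors, so $P_j$ is at $\ell^1$ distance at least $\gamma/(2n)$ from every multiple of $P'_j$.

In either situation, $(\lambda_lP_l)_l$ is at distance at least $\kappa$ from $\mathcal L(p')$, and its norm is at most $1$. This proves (8). Lemma 4 then gives the first alternative, outside an event of probability $1/N$.

*Case 2: every sequence stops earlier.* Each member $p$ of a group is close, in some free band $b$, to a chosen member $p'$ of the same group. By Lemma 2(b), at most $2d_0$ mixers of $p'$ lie within $\gamma$ of an endpoint of that band. So all but $n_0+2d_0$ mixers of $p$ in band $b$ are also mixers of $p'$ in band $b$, with probabilities within $\gamma$. Moreover, $p$ and $p'$ have equally many mixers in that band.

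Define $\mathcal T_{s+1}$ as follows. For each chosen $p'$ and each free band $b$, take the list of mixers of $p'$ in that band, with their probabilities as reference values. In all possible ways, delete at most $n_0+2d_0$ entries and insert at most $n_0+2d_0$ entries whose reference values are multiples of $\gamma$. Add the resulting list to the group's template as a new fixed band.

This family has quasi-polynomial size, and its definition uses only $\mathcal T_s$ and $f^{s+1}$. In Case 2 it satisfies the second alternative. This completes the induction.

There are only four stages, so all the parameters remain mild. Apply Lemma 5 conditionally to $\mathcal T_4$. A Nash equilibrium exists by Nash's theorem, so in either alternative some equilibrium is $\eta$-regular, for a fixed mild $\eta$. The total failure probability is $O(1/N)\le\delta$.

*Proof of (ii).* Let $f$ be tame, with an $\eta$-regular equilibrium $p^*$. Take a mild $\epsilon\ll\eta^2$ that is a power of two. Round $p^*$ to a profile $\bar p$ of multiples of $\epsilon$. The algorithm reads $f$ to accuracy $\epsilon$, which affects the estimates below only by errors $\lesssim\epsilon$.

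The algorithm tries all quasi-polynomially many possibilities for the following data:

- a member $\hat P\in\mathcal N(\epsilon)$ approximating $P(\bar p)$;
- the set $\mathcal S$ of at most $d_0$ mixers with $|D_j(p^*)|<\alpha$;
- members of $\mathcal N(\epsilon)$ approximating the laws $P_{\{j_1,\dots,j_m\}}$ that appear in (3) for $\bar p$, in all four bands, with $r=\log_2(1/\epsilon)$.

Consider the correct guess. Multiply the last laws by the corresponding factors $(z-1)^m$. Let $\mathcal W$ be their span, and $\Pi$ the orthogonal projection onto it. The coefficients in (3) are at most $4^{1-m}$, so every $V_j(\bar p)$ is at distance $\lesssim\epsilon$ from $\mathcal W$.

For a transmitter $j$ and a value $x$, put $\tilde D_j(x)=h_j'(x,\hat P)$ if $j\notin\mathcal S$, and $\tilde D_j(x)=1$ if $j\in\mathcal S$. Define a column and a row on $\mathcal W\oplus\mathbb R^{\mathcal S}$ by
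$$\tilde V_j(x)=\big(\Pi((z-1)R_x\hat P),\ e_j\big),\qquad\tilde U_j(x)=\big(f_j^{\mathsf T}R_x\Pi,\ (h_j'(x,\hat P)-1)e_j^{\mathsf T}\big),$$
where $e_j=0$ for $j\notin\mathcal S$.

Call a multiple $x$ of $\epsilon$ *admissible* for $j$ in either of the following cases:

- $x\in\{0,1\}$, and $h_j(x,\hat P)$ has the correct sign and absolute value at least $\eta/2$;
- $x\in[\eta/2,1-\eta/2]$, $|\tilde D_j(x)|\ge\alpha/2$, and both $|h_j(x,\hat P)|$ and $\operatorname{dist}((z-1)R_x\hat P,\mathcal W)$ are $\lesssim\epsilon$.

The implied constants are fixed so that $\bar p$ is admissible.

If $p$ is admissible and $\|P-\hat P\|_1\lesssim\epsilon$, then (2) gives $\|J-(\tilde D+\tilde U\tilde V)\|\lesssim\epsilon$. Put
$$\Sigma(p)=\sum_{j\in A}\frac{\tilde V_j(p_j)\tilde U_j(p_j)}{\tilde D_j(p_j)}.$$
The identity $(I+XY)^{-1}=I-X(I+YX)^{-1}Y$, used in both directions, shows that $s_{\min}(\tilde D+\tilde U\tilde V)$ and $s_{\min}(I+\Sigma)$ agree within a factor $N^{O(1)}$. Thus the conditioning of $J$ is governed by a sum, over the mixers, of matrices of order $L^{O(1)}$.

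Now assign admissible values to transmitters $1,\dots,n$ in turn. The *state* of a partial profile consists of its partial product of the $\ell_{p_j}$ and its partial sum for $\Sigma$. Measure the first in $\ell^1$ and the second in operator norm, and use the larger of the two distances. At each step, extend all retained partial profiles in all admissible ways, and retain a maximal set with $\epsilon$-separated states.

By Theorem 1 and a volume bound, at most
$$|\mathcal N(\epsilon/4)|\,(N^{O(1)}/\epsilon)^{(4r+d_0)^2}$$
states are retained. All computations can be done with rational numbers of length polynomial in $n$ and $L$. The total time is therefore quasi-polynomial.

Extending two partial profiles by the same value does not increase the distance between their states. By induction, some final profile $p$ has a state within $n\epsilon$ of the state of $\bar p$. This profile is admissible, and it satisfies $|F_A(p)|\lesssim\epsilon$ and $s_{\min}(I+\Sigma(p))\gtrsim\eta$. Since $\epsilon\ll\eta^2$, it is an $\eta'$-certificate for some fixed $\eta'\gtrsim\eta$, with enough slack to be verified from the rounded table.

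The algorithm tests the final profiles and returns a certificate. Iterating (1) with sufficient working precision gives the remaining digits. Multiplying the factors $\ell_{p_j}$ gives the law of $S_n$. ∎

## III. Conclusion

After an independent Gaussian perturbation of every utility, a two-action anonymous game with bounded utilities has, with high probability, an exact Nash equilibrium with a quasi-polynomial condition number. An exact equilibrium can then be located in quasi-polynomial time. In particular, for inverse-polynomial $\sigma$ and $\delta$, accuracy $2^{-n}$ is reached in time $\exp(\log^{O(1)}n)$, although this task is PPAD-complete in the worst case.

The proof uses noise in the whole utility table. It does not cover perturbations of the transmission costs alone, or games with more than two actions. We have not optimized the exponent $C$. A bound polynomial in $n$ and $1/\sigma$ would give a randomized fully polynomial approximation scheme for unperturbed games, by the argument in [9].
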